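# A Speed Limit for the Metric in Aggregated Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to constants, how fast the metric of proximal SAGA may change. The cost is a $\mu$-strongly convex average of $n$ convex $L$-smooth functions plus a convex term. The metrics have eigenvalues in a fixed interval $[\lambda,1]$, $\lambda<1$, and change by a factor of at most $1+\delta\le2$ per iteration. The stepsize is $\gamma\le c/L$. If $\delta\min\{L/\mu,n\gamma L\}\le c$, the method keeps the order of its fixed-metric linear rate. If the same product exceeds $C$, the expected error can grow exponentially, already for diagonal metrics and quadratic costs in the plane. The constants $c$ and $C$ depend only on $\lambda$. We also find the corresponding thresholds when there is no proximal term. As a byproduct, a stepsize of order $1/L$ tolerates an arbitrary reset of the metric within these bounds once per epoch, however ill conditioned the problem is.**

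## I. Introduction

Scenario-based Stochastic Model Predictive Control (SMPC) requires, at every sampling instant, the minimizer of a function

$$F(x)=f(x)+\varphi(x),\qquad f=\sum_i p_if_i . \tag{1}$$

Here $f_i$ is the cost of one of finitely many scenarios, $p_i$ is its probability, and $\varphi$ encodes the constraints. Aggregated stochastic gradient methods such as SAGA [2] suit this structure: they evaluate one scenario per iteration and converge linearly with a constant stepsize. To cope with poor scaling, Themelis, Villa, Patrinos and Bemporad [1] proposed running SAGA in a variable metric obtained by normalizing that of AdaGrad [3], and called the result SAAGA. Their convergence argument charges a residual for each change of metric and needs these residuals to vanish.

This suggests a question which, to our knowledge, has not been asked: *how fast may the metric keep changing?* For the full proximal gradient method with uniformly bounded metrics there is no limit, because a suitably short step decreases the cost in every metric. SAGA is not a descent method, and its usual analysis follows the distance to the solution in the current metric. With stepsize $\gamma$ and strong convexity modulus $\mu$, that analysis absorbs a relative change of order $\gamma\mu$ per iteration.

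We show that a limit exists, but that it can be much higher. For $n$ equally likely convex $L$-smooth components, metrics with eigenvalues in a fixed interval, and $\gamma L$ below a constant, it is of order

$$\max\Big\{\frac\mu L,\ \frac1{n\gamma L}\Big\}.$$

Below the limit, every rule for selecting the metric preserves the order of the linear rate. Above it, some rule makes the expected error diverge, even if the metrics must be diagonal, close to the identity, and chosen before the sample is drawn.

In §II we fix the setting and review earlier work. In §III we prove convergence below the limit and derive a safeguard for SAAGA. In §IV we construct the divergent examples. In §V we specialize the results to unrestricted metrics and to scenario trees, and §VI lists what remains open.

## II. Variable metric SAGA

### A. The iteration

**Assumption 1.** *The function $\varphi$ is proper, convex and lower semicontinuous. Each $f_i$ is convex and $L$-smooth on $\mathbb R^N$, and $f$ is $\mu$-strongly convex. The weights $p_i$ are positive and sum to one.*

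We write $x^\star$ for the minimizer, $\kappa:=L/\mu$, and $n:=1/\min_ip_i$. For equal weights, $n$ is the number of components. For a symmetric positive definite $\mathbf H$, let $\|x\|_{\mathbf H}^2=\langle x,\mathbf Hx\rangle$ and let $\mathbf{prox}^{\mathbf H}$ be the proximal map in this norm.

Start from $x^0\in\mathbf{dom}\,\varphi$ and any table of vectors $y_i^0$. Step $k$ draws an index $j=j_k$ with law $(p_i)$ and sets

$$d^k=\nabla f_j(x^k)-y_j^k+\sum_ip_iy_i^k,\qquad x^{k+1}=\mathbf{prox}^{\mathbf H_{k+1}}_{\gamma\varphi}\big(x^k-\gamma\mathbf H_{k+1}^{-1}d^k\big). \tag{2}$$

It then overwrites $y_j$ with $\nabla f_j(x^k)$. The filtration $(\mathcal F_k)$ describes the information available before step $k$, so $j_k$ is independent of $\mathcal F_k$ and $\mathcal F_{k+1}$-measurable. Conditional expectation given $\mathcal F_k$ is denoted $\mathbb E^k$, and $\mathbb E^kd^k=\nabla f(x^k)$. Within one step we drop the index $k$ and mark updated quantities with $+$.

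**Assumption 2.** *For a fixed $\lambda\in(0,1)$, every $\mathbf H_k$ is $\mathcal F_k$-measurable and satisfies $\lambda\mathbf I\preceq\mathbf H_k\preceq\mathbf I$.*

The metric used in a step may thus depend on the current sample, as it does in SAAGA. We call the metric *predictable* if $\mathbf H_{k+1}$ is $\mathcal F_k$-measurable for all $k$.

### B. Speed of a metric

The metric has *speed* $\delta\in(0,1)$ if

$$(1+\delta)^{-1}\mathbf H_k\preceq\mathbf H_{k+1}\preceq(1+\delta)\mathbf H_k\qquad\text{for all }k. \tag{3}$$

By convention every sequence has speed $1$. We consider three classes of instances, each with its own *effective speed* $\hat\delta$.

| Class | Restriction | $\hat\delta$ |
|---|---|---|
| P | none | $\delta$ |
| S | $\varphi=0$ | $\min\{\delta,\max\{\gamma L,\delta^2\}\}$ |
| SP | $\varphi=0$, predictable metric | $\min\{\delta,\gamma L\}$ |

In all three, stability will be decided by the product $\hat\delta\,\Gamma$, where

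$$\Gamma:=\min\{\kappa,\ n\gamma L\}.$$

### C. Earlier work

Distance-based analyses of variable metric methods typically assume monotone metrics or summable variations [4]. The combination of SAGA with unnormalized AdaGrad in [5] uses monotone metrics.

Analyses based on function values allow arbitrary bounded metrics at the price of short steps. Tseng and Yun [6] treat deterministic aggregated gradients in this way. For SVRG without proximal term, [7] uses stepsizes of order $1/(\kappa L)$. For its loopless version, [8] uses stepsizes of order $1/(n^{2/3}L)$ and needs $O(n+n^{2/3}\kappa)$ gradients per digit of accuracy, without assuming convex components. The same paper obtains $O(n+\sqrt n\,\kappa)$ for the biased SARAH estimator. Linear convergence with periodically updated curvature estimates is studied in [9], [10], [11].

The closest question we know of is that of [12], which asks how quickly a preconditioner must settle for the Polyak–Ruppert central limit theorem to survive. In our setting the stepsize is constant and the metric need never settle.

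Our proofs borrow several ideas. The Moreau envelope was used as a Lyapunov function for stochastic methods in [13], and with adaptive metrics in [14]. Averaged minorants come from estimate sequences [15]. The short-step part of Theorem III.2 is a standard argument [6], [16]. The first example in §IV exploits the same-sample bias known from Adam [17]. The second uses the mechanism of the nonholonomic integrator [18].

## III. Convergence below the limit

In this section Assumptions 1 and 2 hold and $F(x^\star)=0$. Strong convexity gives

$$\tfrac\mu2\|z-x^\star\|^2\le F(z)\le\tfrac1{2\mu}\|g\|^2\qquad\text{for }g\in\partial F(z). \tag{4}$$

Let $c:=10^{-6}\lambda^7$. Our goal is the estimate

$$\mathbb E\|x^k-x^\star\|^2\le M\big(1-c\min\{1/n,\gamma\mu\}\big)^k, \tag{5}$$

with $M$ independent of $k$ and of the metric sequence.

### A. A moving reference point

A change of metric costs an amount proportional to the squared distance from the reference point. We therefore replace $x^\star$ by a nearby proximal point, and compare the table with gradients taken at recent proximal points. Set

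$$\beta=\frac{\lambda^5}{16000\,\Gamma},\quad\tau=\frac\gamma\beta,\quad\epsilon=\frac{\lambda^3}{20},\quad b=\frac{\lambda^2}{128},\quad B=\frac{\beta\gamma}{\lambda^2}.$$

**Lemma III.1.** *Let $\gamma L\le c$ and $\Gamma>\lambda/10$. Then (5) holds in each of the following cases.*

*(a) $\mathbf H_{k+1}\preceq(1+\lambda^2\beta/2)\mathbf H_k$ for all $k$. Here step $k$ may use any deterministic stepsize $\gamma_k\in[\lambda\gamma,\gamma]$.*

*(b) $\varphi=0$, $\gamma L\le\lambda\beta/16$, and the metric is predictable or has speed $\delta$ with $\delta^2\le\beta/4$.*

*Proof.* Let $\mathbf K_k=\mathbf H_k$ in case (a) and $\mathbf K_k=\mathbf I$ in case (b). Let $\rho=1/(2n)$ if $n\gamma L\le\kappa$, and $\rho=0$ otherwise.

*1) Lyapunov function.* We maintain affine minorants $\ell_i\le f_i$ with slopes $w_i$, and an affine minorant $\ell_\varphi\le\varphi$. Let $\ell=\ell_\varphi+\sum_ip_i\ell_i$, and let $s$ be its slope. Initially the minorants are the tangents at $x^\star$, with slope $-\nabla f(x^\star)$ for $\varphi$, so that $\ell\equiv0$. Define

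$$V=\min_z\Big\{F(z)+\epsilon\big(F(z)-\ell(z)\big)+\tfrac1{2\tau}\|x-z\|^2_{\mathbf K}\Big\}. \tag{6}$$

From now on $z$ is the minimizer and $q=(x-z)/\tau$. By optimality there is $g\in\partial F(z)$ with

$$(1+\epsilon)g=\mathbf Kq+\epsilon s,\qquad\text{hence}\qquad\|g\|^2\le2\|q\|^2+2\epsilon^2\|s\|^2. \tag{7}$$

Each minorant is updated to $1-\rho$ times itself plus $\rho$ times the tangent at $z$. For $\varphi$ we use the tangent with slope $g-\nabla f(z)\in\partial\varphi(z)$. Thus $s^+=(1-\rho)s+\rho g$. The Lyapunov function is

$$T=V+4bn\gamma\|s\|^2+14B\,S,\qquad S=\sum_i\|y_i-w_i\|^2 .$$

*2) Variance and table.* Introduce the nonnegative quantities

$$D=\langle\nabla f(x)-\nabla f(z),x-z\rangle,\quad G=F(z)-\ell(z),\quad R=\sum_ip_i\|y_i-w_i\|^2 .$$

Each $\nabla f_i$ is cocoercive, and each $f_i-\ell_i$ is nonnegative and $L$-smooth. Therefore

$$\sum_ip_i\|\nabla f_i(x)-\nabla f_i(z)\|^2\le LD,\qquad\sum_ip_i\|\nabla f_i(z)-w_i\|^2\le2LG. \tag{8}$$

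Let $e=d-\nabla f(z)+g$. This is the sum of $g$, of $\nabla f_j(x)-\nabla f_j(z)$, and of the centered version of $\nabla f_j(z)-y_j$. By (8),

$$\mathbb E^k\|e\|^2\le3\|g\|^2+3LD+12LG+6R. \tag{9}$$

Young's inequality gives

$$\|y_i^+-w_i^+\|^2\le(1+\rho)\|y_i^+-w_i\|^2+\rho(1+\rho)\|\nabla f_i(z)-w_i\|^2 .$$

The entry $y_i^+$ equals $\nabla f_i(x)$ with probability $p_i$ and $y_i$ otherwise. Since $\rho\le p_i/2$, summing over $i$ and using (8) yields

$$\mathbb E^kS^+\le S-\tfrac12R+3LD+8LG. \tag{10}$$

*3) One step.* We claim that in both cases

$$\frac{\mathbb E^k\|x^+-z\|^2_{\mathbf K^+}-\|x-z\|^2_{\mathbf K}}{2\tau}\le-\frac{\lambda^2\gamma}4\|q\|^2+\frac{\epsilon\gamma}\lambda\|q\|\|s\|-\lambda\beta D+B\,\mathbb E^k\|e\|^2. \tag{11}$$

In case (a), $z$ is the image of $z+\gamma_k(\mathbf H^+)^{-1}(g-\nabla f(z))$ under the proximal map of the current step. By nonexpansiveness,

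$$\|x^+-z\|^2_{\mathbf H^+}\le\|x-z\|^2_{\mathbf H^+}-2\gamma_k\langle x-z,e\rangle+\tfrac{\gamma^2}\lambda\|e\|^2 .$$

The cross term does not contain the metric, and $\mathbb E^k\langle x-z,e\rangle=D+\tau\langle q,g\rangle$. By (7),

$$\gamma_k\langle q,g\rangle\ge\tfrac12\lambda^2\gamma\|q\|^2-\epsilon\gamma\|q\|\|s\|.$$

After division by $2\tau$, replacing $\mathbf H^+$ by $\mathbf H$ in $\|x-z\|^2_{\mathbf H^+}$ costs at most $\frac14\lambda^2\gamma\|q\|^2$. This proves (11).

In case (b) we have $g=\nabla f(z)$ and $e=d$. The left side of (11) is at most

$$-\gamma\,\mathbb E^k\langle q,(\mathbf H^+)^{-1}d\rangle+\tfrac B2\,\mathbb E^k\|e\|^2 .$$

Let $\mathbf P=(\mathbf H^+)^{-1}$ if the metric is predictable, and $\mathbf P=\mathbf H^{-1}$ otherwise. In the latter case, replacing $(\mathbf H^+)^{-1}$ by $\mathbf P$ costs at most

$$\tfrac{\gamma\delta}\lambda\|q\|\|e\|\le\tfrac\gamma8\|q\|^2+\tfrac B2\|e\|^2 .$$

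Now $\mathbf P$ is $\mathcal F_k$-measurable, $\mathbf I\preceq\mathbf P\preceq\mathbf I/\lambda$, and $\|\nabla f(x)-g\|\le L\tau\|q\|\le\frac\lambda{16}\|q\|$. Together with (7), this gives

$$\langle q,\mathbf P\nabla f(x)\rangle\ge\big(\tfrac12-\tfrac1{16}\big)\|q\|^2-\tfrac\epsilon\lambda\|q\|\|s\|,\qquad\beta D\le\tfrac\gamma{16}\|q\|^2 .$$

Again (11) follows.

*4) Contraction.* We have $\frac\epsilon\lambda\|q\|\|s\|\le16b\|q\|^2+0.64\,b\|s\|^2$. By this and (7), the first two terms on the right of (11) total at most

$$b\gamma\big(-8\|q\|^2-4\|g\|^2+\|s\|^2\big).$$

Bound $V^+$ by inserting the old point $z$ into (6), noting that $F(z)-\ell^+(z)=(1-\rho)G$. Also,

$$4bn\gamma\big(\|s^+\|^2-\|s\|^2\big)\le2b\gamma\big(\|g\|^2-\|s\|^2\big).$$

This follows from convexity if $\rho=1/(2n)$, and from $s\equiv0$ if $\rho=0$. Adding these bounds to (9)–(11), we obtain

$$\begin{aligned}\mathbb E^kT^+-T\le{}&-8b\gamma\|q\|^2-(2b\gamma-3B)\|g\|^2-b\gamma\|s\|^2-BR\\&-(\lambda\beta-45BL)D-(\epsilon\rho-124BL)G.\end{aligned} \tag{12}$$

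Since $\Gamma>\lambda/10$, we have $\beta\le\lambda^4/1600$ and so $3B\le b\gamma$. By (4), the term in $g$ is then at most $-2b\gamma\mu F(z)$. The term in $D$ is nonpositive because $\gamma L\le\lambda^3/45$. For the term in $G$ there are two possibilities.

- If $\Gamma=n\gamma L$, then $124BL\le\epsilon/(4n)$, and the term is at most $-\epsilon G/(4n)$.
- Otherwise $\Gamma=\kappa$, $\ell\equiv0$ and $G=F(z)$. Then $124BL\le b\gamma\mu$, and the terms in $g$ and $G$ total at most $-b\gamma\mu F(z)$.

Finally $R\ge S/n$, and

$$8b\gamma\|q\|^2\ge16b\beta\cdot\tfrac1{2\tau}\|x-z\|^2_{\mathbf K},\qquad16b\beta\ge c/\kappa\ge c\gamma\mu .$$

Every summand of $T$ is thus accounted for, and

$$\mathbb E^kT^+\le\big(1-c\min\{1/n,\gamma\mu\}\big)T.$$

By (4) and (6), $\|x-x^\star\|^2\le(4\tau/\lambda+4/\mu)T$, which proves (5). □

### B. Convergence theorem

**Theorem III.2.** *Let Assumptions 1 and 2 hold, and consider an instance of class P, S or SP with speed $\delta\in(0,1]$. If $\gamma L\le c$ and $\hat\delta\,\Gamma\le c$, then (5) holds. In particular, $x^k\to x^\star$ almost surely.*

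*Proof.* Suppose first that $\Gamma>\lambda/10$. Then $\hat\delta\le c/\Gamma\le\lambda^2\beta/16$. Case (a) of Lemma III.1 applies if $\hat\delta=\delta$, and case (b) applies if $\hat\delta<\delta$.

Suppose now that $\Gamma\le\lambda/10$. Since $\kappa\ge1$, this means $n\gamma L\le\lambda/10$. We prove (5) without using any bound on the speed. Let $\Delta=x^+-x$ and

$$Z=\sum_ip_i\|\nabla f_i(x)-y_i\|^2\ \ge\ \mathbb E^k\|d-\nabla f(x)\|^2 .$$

The vector $\xi=-d-\mathbf H^+\Delta/\gamma$ belongs to $\partial\varphi(x^+)$. Smoothness and Young's inequality give the first two bounds below. The third is (4) for the subgradient $\nabla f(x^+)+\xi$.

$$\begin{aligned}\mathbb E^kF(x^+)&\le F(x)+\tfrac\gamma{2\lambda}Z-\big(\tfrac\lambda{2\gamma}-\tfrac L2\big)\mathbb E^k\|\Delta\|^2,\\ \mathbb E^kZ^+&\le\big(1-\tfrac1{2n}\big)Z+3nL^2\,\mathbb E^k\|\Delta\|^2,\\ 2\mu\,\mathbb E^kF(x^+)&\le2Z+4\gamma^{-2}\,\mathbb E^k\|\Delta\|^2 .\end{aligned}$$

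Add them with weights $1$, $A=4n\gamma/\lambda$ and $\lambda\gamma/16$. The coefficient of $\mathbb E^k\|\Delta\|^2$ is at most $\frac\lambda\gamma(-0.5+0.05+0.12+0.25)<0$. Hence

$$\mathbb E^k\Big[\big(1+\tfrac{\lambda\gamma\mu}8\big)F(x^+)+AZ^+\Big]\le F(x)+\big(1-\tfrac1{4n}\big)AZ,$$

and (5) follows from strong convexity.

In both cases $\sum_k\|x^k-x^\star\|^2$ has finite mean, which gives almost sure convergence. □

### C. Implementation issues

Two simple rules make any bounded metric safe, and neither requires knowledge of $\mu$.

**Corollary III.3.** *Let Assumptions 1 and 2 hold.*

*(i) If $\gamma L\le c$ and $\mathbf H_{k+1}\preceq(1+1/n)\mathbf H_k$ for all $k$, then (5) holds.*

*(ii) If $\gamma L\le\lambda^8c$ and $\mathbf H_{k+1}=\mathbf H_k$ unless $k+1$ is a multiple of a fixed integer $k_0\ge n$, then (5) holds with $\lambda^7c$ in place of $c$.*

*Proof.* For $\Gamma\le\lambda/10$, both claims follow from the second part of the previous proof. Let $\Gamma>\lambda/10$. In (i) we have $1/n\le c/\Gamma$, so Lemma III.1(a) applies.

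For (ii), let $\omega_k=\lambda^{1-(k\bmod k_0)/k_0}$ and $\mathbf H'_k=\omega_k\mathbf H_k$. The iterates are unchanged if step $k$ uses the metric $\mathbf H'_{k+1}$ and the stepsize $\omega_{k+1}\gamma$. The new metrics satisfy Assumption 2 with $\lambda^2$. For all $k$, including the reset times,

$$\mathbf H'_{k+1}\preceq\lambda^{-1/k_0}\mathbf H'_k .$$

Since $\lambda^{-1/k_0}-1\le1/(\lambda n)\le\lambda^7c/\Gamma$, Lemma III.1(a) applies with $\lambda^2$ in place of $\lambda$. □

Algorithm I adds rule (i) to the scheme of [1].

> **Algorithm I** Safeguarded SAAGA (operations in lines 2 and 3 are entrywise)
>
> INITIALIZE: $x^0\in\mathbf{dom}\,\varphi$, a table $(y_i)$, a vector $a>0$, $h=\mathbf 1$, and $\gamma\le c/L$.
>
> At iteration $k$:
> 1. Draw $j$, form $d$ as in (2), and update the table.
> 2. $a\leftarrow a+d^2$ and $\hat h\leftarrow(a/\|a\|_\infty)^{1/2}$.
> 3. $h\leftarrow\max\{\lambda,\min\{\hat h,(1+1/n)h\}\}$.
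> 4. Compute $x^{k+1}$ from (2) with the metric $\mathbf{diag}(h)$.

Normalization alone does not provide the floor $\lambda$. Take the single component $\frac12\|x\|^2$ on the box $[1,2]\times[-1,1]$, with $x^0=(1,0)$. Then $d^k=(1,0)$ for all $k$, and the second entry of $\hat h$ tends to zero.

## IV. Divergence above the limit

The auxiliary symbols of §III are now free for reuse. We set $\operatorname{sgn}0=1$.

### A. A problem in the plane

Let $\gamma L\le1$, $\kappa\ge2$ and $p_i=1/n$. Put

$$\vartheta=\frac{1-\lambda}{10},\qquad\gamma'=(1+\vartheta)\gamma,\qquad\alpha=\frac{\gamma L}{100}.$$

We use the metrics

$$\mathbf H(\theta)=(1+\vartheta)^{-1}\mathbf{diag}(1-\theta,1+\theta),\qquad|\theta|\le\vartheta,$$

whose eigenvalues lie in $[\lambda,1]$. Step $k$ uses $\mathbf H_{k+1}=\mathbf H(\theta_k)$, and $\mathbf H_0=\mathbf H(0)$. Vectors will be written in the orthonormal coordinates $u=(x_1+x_2)/\sqrt2$ and $v=(x_1-x_2)/\sqrt2$.

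Call $\pi n$ of the indices *active*, where $\pi n$ is a positive even integer. Let $\sigma_i=1$ on half of them, $\sigma_i=-1$ on the other half, and $\sigma_i=0$ on all remaining indices. For $\eta\in(0,1]$ and $h\ge0$ define

$$\gamma'f_i=\tfrac\alpha2\sigma_i^2(v+\sigma_i\eta u)^2+\tfrac{\gamma'\mu}2(u^2+v^2),\qquad\gamma'\varphi=\tfrac h2v^2. \tag{13}$$

Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $x^\star=0$. We start from $(u,v)=(1,0)$ with a zero table. The parameters will be chosen so that

$$\gamma'\mu\le\pi\alpha\eta^2. \tag{14}$$

Let $g=(g_u,g_v)=\gamma'd+(0,hv)$ and $m=1/(1+h-\theta^2)$. The optimality condition of the proximal step turns (2) into

$$v^+-v=-m(g_v+\theta g_u),\qquad u^+-u=\theta(v^+-v)-g_u. \tag{15}$$

Moreover,

$$\mathbb E^kg=(au,\beta v),\qquad a=\pi\alpha\eta^2+\gamma'\mu,\quad\beta=\pi\alpha+h+\gamma'\mu. \tag{16}$$

Equation (15) shows the mechanism. A stale table makes $v$ fluctuate in proportion to $u$. A metric that moves in step with these fluctuations converts them into growth of $u$, and this growth keeps the table stale. To measure the effect, let

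$$U=|u|+\frac{|v|}\eta,\qquad Y=\frac{\gamma'}{\pi\alpha\eta\,n}\sum_i\|y_i\| .$$

**Lemma IV.1.** *Assume (14). Let $\Psi$ be an adapted process with initial value at least $1$ and $0\le\Psi\le2(|u|+|v|)$. Suppose that, for some constant $r\ge4800/n$,*

$$\mathbb E^k\Psi^+\ge\Psi+r(U-200Y). \tag{17}$$

*Then $\mathbb E\|x^k\|\ge\frac13(1+r/4)^k$.*

*Proof.* By (13) and (14), $\frac{\gamma'}n\sum_i\|\nabla f_i(x)\|\le3\pi\alpha\eta U$. Hence $\mathbb E^kY^+\le Y+3U/n$. Since $\Psi\le2U$, the process $W=\Psi-800Y$ satisfies

$$\mathbb E^kW^+\ge W+\tfrac r2U-200rY\ge(1+r/4)W .$$

Initially $W\ge1$, and always $W\le\Psi\le3\|x\|$. □

### B. Divergence theorem

**Theorem IV.2.** *For every $\lambda\in(0,1)$ there is $C>0$ with the following property. Let $n\in\mathbb N$, $0<\mu\le L$, $0<\gamma\le1/L$ and $\delta\in(0,1]$. Choose one of the classes P, S, SP, and suppose that $\hat\delta\,\Gamma\ge C$. Then the class contains a problem of the form (13), with diagonal metrics of speed $\delta$ satisfying Assumption 2, for which*

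$$\mathbb E\|x^k-x^\star\|\ge\tfrac13\big(1+\hat\delta\gamma L/C\big)^k\qquad\text{for all }k.$$

*In class P the metric can be taken predictable.*

*Proof.* We give two constructions, taking $C$ large enough in terms of $\lambda$.

- The first assumes $\delta^2\Gamma\ge C$. It has $\varphi=0$ and gives (17) with $r$ at least a constant multiple of $\delta^2\gamma L$.
- The second assumes $\delta\Gamma\ge C$. It is predictable, has $\varphi=0$ whenever $\delta\le\gamma L$, and gives (17) with $r$ at least a constant multiple of $\delta\gamma L$.

These constants depend only on $\lambda$. As $n\gamma L\ge\Gamma$, both constructions have $nr\ge4800$ for large $C$, and Lemma IV.1 applies.

The second construction settles class P. Applied with speed $\min\{\delta,\gamma L\}$, it settles class SP. In class S we have $\hat\delta=\max\{\min\{\delta,\gamma L\},\delta^2\}$, so one of the two constructions settles it too.

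In both constructions $n,\kappa\ge C$ and $\gamma'\mu\le110\,\alpha/\kappa$.

*1) A metric that sees the sample.* Let $h=0$ and $\eta=\vartheta\delta/10$, and let $\pi n$ be the largest even integer not exceeding $n$. Then $\pi\ge1/2$, and (14) follows from $\delta^2\kappa\ge C$. Choose

$$\theta=-\vartheta\delta\,\operatorname{sgn}u\,\operatorname{sgn}g_v .$$

Then (3) holds, and $m=1/(1-\vartheta^2\delta^2)$ is constant. By (15), $u^+=u-m(g_u+\theta g_v)$, so

$$\mathbb E^k|u^+|\ge|u|-ma|u|+10m\eta\,\mathbb E^k|g_v| .$$

There are two lower bounds on the last expectation:

$$\mathbb E^k|g_v|\ge|\mathbb E^k[\sigma_jg_v]|\ge\pi\alpha\eta(|u|-Y),\qquad\mathbb E^k|g_v|\ge|\mathbb E^kg_v|\ge\pi\alpha|v| .$$

Averaging them and using $a\le2\pi\alpha\eta^2$ gives

$$\mathbb E^k|u^+|\ge|u|+m\pi\alpha\eta^2(3U-5Y).$$

Thus (17) holds with $\Psi=|u|$ and $r=3m\pi\alpha\eta^2\ge10^{-4}\vartheta^2\delta^2\gamma L$.

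*2) A predictable metric: parameters.* Let $\pi n$ be the largest even integer not exceeding $n\min\{1,\delta/(\gamma L)\}$. The latter number is at least $n\delta\ge C$, so $\pi\ge\frac12\min\{1,\delta/(\gamma L)\}$. Let $h=0$ if $\delta\le\gamma L$, and $h=\delta/100$ otherwise. Since $\gamma'\mu\le110\,\alpha\delta/C$, we get

$$\frac\delta{200}\le\beta\le\frac{3\delta}{100},\qquad\pi\alpha\le\beta\le\pi,\qquad0.99\le m\le1.02 .$$

Set $t=\vartheta/12000$, $\eta=t\sqrt{\beta/\pi}$ and $\varepsilon=t\alpha$. Then $\pi\alpha\eta^2=t^2\alpha\beta$, so (14) holds for large $C$. Furthermore,

$$\eta\le t,\qquad\alpha\eta\le\varepsilon\le\eta/10,\qquad\pi\alpha^2\eta^2=\beta\varepsilon^2,\qquad a\le2t\beta\varepsilon. \tag{18}$$

*3) Feedback rule.* Let $z=u-\theta v/2$. Starting from $\theta_0=0$, define $\theta^+$ by

$$(1-m\beta)\,\theta^+=(1-2m\beta)\,\theta-m\beta\vartheta\,\operatorname{sgn}z\,\operatorname{sgn}v. \tag{19}$$

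Thus $\theta^+$ is a convex combination of $\theta$ and $\pm\vartheta$, and $|\theta^+-\theta|\le\beta$. This gives $|\theta|\le\vartheta$ and (3). Both $\theta$ and $\theta^+$ are $\mathcal F_k$-measurable, so the metric is predictable. By (15),

$$z^+-z=-g_u+\big(\theta-\tfrac12\theta^+\big)(v^+-v)-\tfrac12(\theta^+-\theta)v. \tag{20}$$

Taking expectations and using (16) and (19), we find

$$\begin{aligned}\mathbb E^kz^+&=z+\tfrac12m\beta\vartheta|v|\operatorname{sgn}z-a\big[1+m\theta\big(\theta-\tfrac12\theta^+\big)\big]u,\\ \mathbb E^kv^+&=(1-m\beta)v-m\theta au.\end{aligned} \tag{21}$$

In particular,

$$|\mathbb E^kz^+|\ge|z|+\tfrac12m\beta\vartheta|v|-2a|u|,\qquad|\mathbb E^kv^+|\ge|v|-m\beta|v|-a|u| .$$

Let $X=(\varepsilon z,v)$ and $\Psi=|z|+\frac\vartheta4\|X\|$. This process has the size and initial value required in Lemma IV.1. The last two inequalities imply $\|\mathbb E^kX^+\|\ge\|X\|-m\beta|v|-2a|u|$, and therefore

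$$\mathbb E^k\Psi^+\ge\Psi+\tfrac14m\beta\vartheta|v|-3a|u|+\tfrac\vartheta4J, \tag{22}$$

where $J:=\mathbb E^k\|X^+\|-\|\mathbb E^kX^+\|\ge0$.

*4) Gain from the noise.* We claim that

$$J\ge\frac{\beta\varepsilon}{250}\Big(|u|-100Y-100\frac{|v|}\varepsilon\Big). \tag{23}$$

We may assume that the right side is positive. Rescaling $x$ and the table, we may also assume $|u|=1$. Then $Y\le1/100$ and $|v|\le\varepsilon/100$.

The table average satisfies $\gamma'\|\frac1n\sum_iy_i\|\le0.01\,\alpha\eta$. At least half of the active indices satisfy $\gamma'\|y_j\|\le0.02\,\alpha\eta$; call these *good*. A good index is drawn with probability at least $\pi/2$. For every active $j$,

$$\gamma'\big(\nabla f_j(x)-\nabla f(x)\big)=\alpha\eta\,\big(\sigma_jv+(1-\pi)\eta u,\ \ \sigma_ju+(1-\pi)v/\eta\big).$$

By (18), for good $j$ the vector $g-\mathbb E^kg$ lies within $0.1\,\alpha\eta$ of $(0,\sigma_j\alpha\eta u)$. Equations (15) and (20) then give

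$$0.8\,\alpha\eta\le|v^+-\mathbb E^kv^+|\le1.2\,\alpha\eta,\qquad|z^+-\mathbb E^kz^+|\le\alpha\eta .$$

By (18) and (21), $0.9\le|\mathbb E^kz^+|\le1.1$ and $|\mathbb E^kv^+|\le0.1\,\varepsilon$. The unit vector $e$ along $\mathbb E^kX^+$ therefore has first coordinate at least $0.9$ in absolute value. Let $e^\perp$ be a unit vector orthogonal to $e$. For good $j$,

$$|\langle X^+,e^\perp\rangle|=|\langle X^+-\mathbb E^kX^+,e^\perp\rangle|\ge0.7\,\alpha\eta,\qquad\|X^+\|\le3\varepsilon .$$

Now $J=\mathbb E^k\big[\|X^+\|-\langle X^+,e\rangle\big]$. The integrand is nonnegative, and for $X^+\ne0$ it is at least $\langle X^+,e^\perp\rangle^2/(2\|X^+\|)$. Hence

$$J\ge\frac\pi2\cdot\frac{0.49\,\alpha^2\eta^2}{6\varepsilon}\ge\frac{\beta\varepsilon}{25},$$

which proves (23).

*5) Conclusion.* Let $r=\vartheta\beta\varepsilon/2000$, so that $3a\le r$ by (18). Substituting (23) into (22) gives

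$$\mathbb E^k\Psi^+\ge\Psi+r|u|+0.1\,\vartheta\beta|v|-200rY\ge\Psi+r(U-200Y).$$

This is (17), with $r\ge\vartheta t\,\delta\gamma L/(4\cdot10^7)$. □

## V. Consequences

### A. Stepsizes for unrestricted metrics

Take equal weights and $\delta=1$. Theorems III.2 and IV.2 then locate the largest stepsize $\gamma\le1/L$ that is safe for all metrics satisfying Assumption 2.

*1) Classes P and S:* The method converges for $\gamma\le c/(nL)$. If $\kappa\ge C$, it can diverge for $\gamma\ge C/(nL)$. Either a proximal term or a sample-dependent metric is enough to force these short steps.

*2) Class SP:* The method converges for $\gamma L\le c/\min\{\kappa,\sqrt n\}$ and can diverge for $\gamma L\ge C/\min\{\kappa,\sqrt n\}$. At the largest certified stepsize it needs $O(n+\sqrt n\,\kappa)$ gradients per digit.

Our proofs use only one property of the table update: entry $i$ is overwritten by $\nabla f_i(x^k)$ with conditional probability $p_i$. For equal weights this also holds for loopless SVRG [19], which refreshes the whole table with probability $1/n$. Both theorems therefore apply to that method. For convex components, strongly convex $f$ and fixed $\lambda$, this lowers the term $n^{2/3}\kappa$ of [8] to $\sqrt n\,\kappa$, with a stepsize whose order cannot be increased.

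### B. Scenario trees

In the SMPC problem of [1], $x$ collects one input for each non-leaf node of a scenario tree, and $f_i$ depends only on the inputs along scenario $i$. With linear dynamics and smooth, strongly convex stage costs, the $f_i$ are convex and smooth, and $f$ is strongly convex. The individual $f_i$ are in general not strongly convex, but Assumption 1 does not require this. By Corollary III.3, Algorithm I converges linearly on these problems, with closed convex input constraints and with scenarios sampled according to their probabilities.

The curvature of $f$ along the input at a node of probability $p$ is at most $pL$, so $\kappa\ge1/p$. For equally likely scenarios and bounded branching, $\kappa$ is thus at least of order $n$. At $\gamma=c/L$ the safe speed $1/n$ does not deteriorate with the conditioning of the scenario costs, whereas the speed $\gamma\mu$ allowed by the distance argument does.

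With $h=0$, problem (13) is itself a one-stage unconstrained SMPC problem. It has two inputs, a scalar state and a random input matrix.

## VI. Concluding remarks

For metrics with eigenvalues in a fixed interval and $\gamma L\le c$, the worst-case stability of variable metric SAGA is decided, up to constants, by the product $\hat\delta\min\{\kappa,n\gamma L\}$. Limiting the growth of the metric to a factor $1+1/n$ per step is always safe. So is resetting it once per epoch, with a smaller constant in the stepsize.

Several points remain open. The constants are far from optimized: the convergence theorem does not reach the stepsize $1/(3L)$ used in [1], and the examples need very large $n$ and $\kappa$. Divergence is proved for the expected error on an unbounded domain, and we do not claim almost sure divergence. Finally, the examples use metrics designed for the purpose. They show what boundedness and speed alone can guarantee, and leave open the behaviour of any particular adaptive rule.
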